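# The Number of Strong Subgradients Needed in the Subdifferential Formula for the Difference of Two Convex Matrix Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ammar, Laghdir, Ed-dahdah and Hanine expressed the strong approximate subdifferential of a difference $H-K$ of vector convex mappings as an intersection over all vector tolerances $\eta$ and all strong $\eta$-subgradients of $K$. We determine how far this intersection can be thinned for symmetric $n\times n$ matrices with the Loewner order. We assume that $K$ is 1-Lipschitz from the maximum norm to the operator norm, that $\operatorname{dom}H\subset[-1,1]^d$, and that an error $\delta I$ with $0<\delta\le1$ is allowed. The worst-case number of subgradients needed at the origin lies between $(c\Lambda/\delta)^{d/2}$ and $(C\Lambda/\delta)^{d/2}$, where $\Lambda=\min\{1+n/d,\,1/\delta\}$ and $c,C$ are absolute constants. In particular, the scalar exponent $d/2$ doubles when $n\ge d/\delta$. If only tolerances are counted, $(C/\delta)^{(n+1)/2}$ suffice, and this is sharp up to the value of $C$ when $d\ge n\lceil 8\ln(2/\delta)\rceil$.

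**Keywords:** DC programming; strong subdifferential; Loewner order; affine minorant; lower bound

**MSC:** 90C26; 90C46; 52A27

## 1. Introduction

Global optimality in DC programming can be described entirely in terms of convex analysis. Hiriart-Urruty [1] characterized the global minimizers of a difference of convex functions by inclusions between approximate subdifferentials. Martínez-Legaz and Seeger [2] obtained a corresponding formula for the approximate subdifferential of the difference. Restricting the tolerance to small values leads to conditions for local optimality [3,4], and efficiency conditions for vector problems are given in [5].

Our starting point is the work of Ammar, Laghdir, Ed-dahdah and Hanine [6], who extended the formula of [2] to strong subdifferentials of vector mappings. Their optimality conditions must be checked for every vector tolerance $\eta$ and every $A\in\partial^s_\eta K(\tilde x)$, and they name numerical methods as a next step. We ask how many of the pairs $(\eta,A)$ are needed for accuracy $\delta$.

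For a scalar Lipschitz function of $d$ variables, this is the problem of approximating a convex function by affine minorants. The answer, of order $\delta^{-d/2}$, goes back to Dudley [7] and Bronshtein and Ivanov [8]. See [9] for the dependence on the dimension, and [10] for recent bounds of this order for cutting planes in DC programming. For $n\times n$ matrices, the scalar theory gives the lower bound $(c/\delta)^{d/2}$. Applied to the trace, it gives the upper bound $(Cn/\delta)^{d/2}$, while a uniform grid gives $(C/\delta)^d$. We know of no better earlier bounds.

Our purpose is to close this gap in all three parameters. For mappings that are 1-Lipschitz in the maximum norm, and for problems on the cube, we prove that the worst-case number $N$ of pairs satisfies

$$N^{2/d}\asymp\frac1\delta\,\min\Big\{1+\frac nd,\ \frac1\delta\Big\}\qquad(0<\delta\le1),\tag{1}$$

with absolute constants. Up to factors $C^d$, matrices of size $n\le d$ therefore cost no more than scalars, whereas for $n\ge d/\delta$ nothing beats a uniform grid. The examples giving the lower bound satisfy all the hypotheses of the formula in [6].

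Section 2 reduces the question to a covering problem. Sections 3 and 4 prove the lower and upper bounds in (1). Section 5 counts the tolerances alone. Section 6 applies the results to optimality conditions and compares them with the coordinatewise order, and Section 7 lists what remains open.

## 2. Preliminaries

Throughout, $d,n\ge1$, $0<\delta\le1$, and

$$Q:=[-1,1]^d,\qquad \lambda:=1+n/d,\qquad \Lambda:=\min\{\lambda,1/\delta\}.$$

The letters $c,C$ denote positive absolute constants, which may change from line to line. The Euclidean norm is $|\cdot|$. The space $\mathbb S^n$ of real symmetric matrices carries the operator norm $\|\cdot\|$ and the Loewner order $\preceq$, and convexity refers to this order. For $\eta\succeq0$,

$$\partial^s_\eta F(0):=\{A\in L(\mathbb R^d,\mathbb S^n):\ Ax-\eta\preceq F(x)-F(0)\ \ \forall x\in\mathbb R^d\}.$$

Let $\mathcal K$ be the class of convex mappings $K:\mathbb R^d\to\mathbb S^n$ with $\|K(x)-K(y)\|\le\|x-y\|_\infty$. Let $\mathcal H$ be the class of convex mappings $H:\mathbb R^d\to\mathbb S^n\cup\{+\infty\}$ such that $0\in\operatorname{dom}H\subset Q$ and $g\circ H$ is lower semicontinuous for each nonzero positive functional $g$. If $H$ is finite and convex, then $H_Q\in\mathcal H$ denotes the mapping equal to $H$ on $Q$ and to $+\infty$ elsewhere.

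The mapping $K$ is *weak regular $\gamma$-subdifferentiable* at $0$ if, for each such $g$, the set $\partial_\gamma(g\circ K)(0)$ is the union of the sets $g\circ\partial^s_\eta K(0)$ over $\eta\succeq0$ with $g(\eta)=\gamma$. Here $\eta=0$ is required when $\gamma=0$. Every diagonal $K\in\mathcal K$ has this property for all $\gamma\ge0$. Indeed, $g\circ K$ is then a nonnegative combination of the diagonal entries, and the scalar sum rule supplies a diagonal $\eta$ and a diagonal subgradient.

In our setting, the formula of [6] reads as follows once the star difference is written out.

**Theorem 1** ([6], Theorem 2). *Let $H\in\mathcal H$, $K\in\mathcal K$ and $\epsilon\succeq0$. If $K$ is weak regular $\gamma$-subdifferentiable at $0$ for all $\gamma\ge0$, then*

$$\partial^s_\epsilon(H-K)(0)=\bigcap_{\eta\succeq0}\ \bigcap_{A\in\partial^s_\eta K(0)}\big(\partial^s_{\eta+\epsilon}H(0)-A\big).$$

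*The inclusion $\subset$ holds without the regularity assumption.*

**Definition 1.** A *test* for $K\in\mathcal K$ is a pair $(\eta,A)$ with $\eta\succeq0$ and $A\in\partial^s_\eta K(0)$. The matrix $\eta$ is its *tolerance*. A family $\mathcal F$ of tests is *$\delta$-sufficient* if

$$\bigcap_{(\eta,A)\in\mathcal F}\big(\partial^s_{\eta+\epsilon}H(0)-A\big)\subset\partial^s_{\epsilon+\delta I}(H-K)(0)\qquad\forall H\in\mathcal H,\ \forall\epsilon\succeq0 .$$

We denote by $N(d,n,\delta)$ the least $N$ such that every $K\in\mathcal K$ has a $\delta$-sufficient family of at most $N$ tests. We define $M(d,n,\delta)$ in the same way, counting only the distinct tolerances in the family.

Thus $M$ counts the star differences retained in the formula of [6]. In both counts, the family may depend on $K$.

We identify a test with the affine minorant $a(x)=K(0)-\eta+Ax$ of $K$. Every affine minorant arises in this way. Letting $t\to\pm\infty$ in $tAy\preceq\eta+K(ty)-K(0)$ gives

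$$\|Ay\|\le\|y\|_\infty.\tag{2}$$

For $x\in Q$ and a unit vector $v\in\mathbb R^n$, we say that $a$ *$\beta$-serves* $(x,v)$ if $v^T(K(x)-a(x))v\le\beta$.

**Lemma 1.** *Let $K\in\mathcal K$.*

1. *If every pair $(x,v)$ is $\delta$-served by a member of $\mathcal F$, then $\mathcal F$ is $\delta$-sufficient.*
2. *Let $x\in Q$ with $\|x\|_\infty\ge1/2$, let $|v|=1$ and let $R\ge0$. There is a finite convex mapping $H$, which is $(4R+13)$-Lipschitz in the maximum norm, such that*
$$H(0)=K(0),\qquad v^T(H(x)-K(x))v=-2\delta,$$
*and $A\in\partial^s_\eta H(0)$ for every test $(\eta,A)$ with $\|\eta\|\le R$ that does not $4\delta$-serve $(x,v)$.*

*In particular, a $\delta$-sufficient family with finitely many tolerances $4\delta$-serves every pair with $\|x\|_\infty\ge1/2$.*

**Proof.** 1. If $T$ belongs to the intersection in Definition 1, then

$$H(x)-H(0)-Tx+\epsilon\succeq a(x)-K(0)\qquad\forall a\in\mathcal F,\ \forall x\in\operatorname{dom}H.$$

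Evaluate both sides at a unit vector $v$, and choose $a$ that $\delta$-serves $(x,v)$. Since $v$ is arbitrary, the left side is $\succeq K(x)-K(0)-\delta I$, as required.

2. Put

$$W:=2\delta vv^T-(R+2)(I-vv^T),\qquad V:=K(x)-K(0)-W,$$

so that $\|V\|\le R+3$. Choose a linear form $\ell$ with $\ell(x)=1$ and $|\ell(y)|\le2\|y\|_\infty$, and define

$$H(y):=K(0)+\ell(y)V+(2R+7)\operatorname{dist}_\infty(y,[0,x])\,I .$$

This mapping is convex and has the stated values and Lipschitz constant.

Let $a$ be a test as in the statement, and put $P:=K(x)-a(x)$. By (2), $0\preceq P\preceq(R+2)I$. For $z=\alpha v+u$ with $u\perp v$, we have

$$4\delta\alpha^2\le\alpha^2v^TPv\le2z^TPz+2u^TPu,$$

which gives $P\succeq W$. The affine mapping $K(0)+\ell(\cdot)V-a$ equals $\eta$ at $0$ and $P-W$ at $x$, so it is positive semidefinite on $[0,x]$. It is also $(2R+7)$-Lipschitz. Hence $H\succeq a$ everywhere, that is, $A\in\partial^s_\eta H(0)$.

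For the last assertion, suppose that such a pair is not served, and let $R$ be the largest norm of a tolerance. For $H_Q$ and $\epsilon=0$, the operator $0$ belongs to the left side in Definition 1 but not to the right side. $\square$

**Remark 1.** Convolving $K$ with a smooth probability density supported in $\delta Q$ gives a smooth $K_1\in\mathcal K$ with $\|K_1-K\|\le\delta$ everywhere. If a minorant $a$ of $K_1$ $\beta$-serves a pair, then $a-\delta I$ is a minorant of $K$ that $(\beta+2\delta)$-serves it.

## 3. Lower Bound on the Number of Strong Subgradients

Our examples are diagonal, but their affine minorants need not be. Off-diagonal entries can make $v^T(K-a)v$ small even when the diagonal of $K-a$ is large. We control this effect with a Gaussian choice of $v$ and the following standard determinant inequalities.

**Lemma 2.** *For positive semidefinite $D,P,P'$, the quantity $\det(I+DP)$ is nondecreasing in $D$ and in $P$, and*

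$$\det(I+D(P+P'))\le\det(I+DP)\det(I+DP').$$

**Proof.** Monotonicity follows from

$$\det(I+DP)=\det(I+D^{1/2}PD^{1/2})=\det(I+P^{1/2}DP^{1/2}).$$

For $X,Y\succeq0$, it gives

$$\det(I+X+Y)=\det(I+X)\det(I+(I+X)^{-1}Y)\le\det(I+X)\det(I+Y).$$

Take $X=D^{1/2}PD^{1/2}$ and $Y=D^{1/2}P'D^{1/2}$. $\square$

**Theorem 2.** *There is a diagonal $K\in\mathcal K$ such that every family of fewer than $(c\Lambda/\delta)^{d/2}$ tests fails to $4\delta$-serve some pair $(x,v)$ with $\|x\|_\infty\ge1/2$. Consequently,*

$$N(d,n,\delta)\ge(c\Lambda/\delta)^{d/2}.$$

**Proof.** For an affine minorant $a$ of $K$, write $P:=K-a$. Since $P\succeq0$ at the midpoint of $x$ and $x'$,

$$P(x)+P(x')\succeq J(x,x'):=K(x)+K(x')-2K\Big(\frac{x+x'}2\Big).\tag{3}$$

For an integer $m\ge1$ and $1\le l\le m$, put

$$I_l:=\Big[\frac{l-1}m,\frac lm\Big),\qquad \phi_l(t):=m\int_{I_l}(t-s)_+\,ds.$$

Each $\phi_l$ is convex, 1-Lipschitz, and affine on either side of $I_l$. Moreover, $\sum_l\phi_l(t)=mt^2/2$ on $[0,1]$.

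*Case $n<12d$.* Here $\Lambda<13$. Take $m=1$ and $K(x)=\frac1d\sum_i\phi_1(x_i)\,I$, and fix a unit vector $v$. If one test $4\delta$-serves both $(x,v)$ and $(x',v)$, with $x,x'\in[1/2,1]^d$, then (3) gives $|x-x'|^2\le32d\delta$. Each test therefore serves a subset of this cube of volume at most $(C\delta)^{d/2}$, and the assertion follows.

*Case $n\ge12d$.* Take $m:=\lfloor\min\{n/(12d),1/\delta\}\rfloor$. Then $m\delta\le1$ and $m\ge\Lambda/26$. Let $K(x)$ be the diagonal matrix in which each $\phi_l(x_i)$, for $i\le d$ and $l\le m$, appears twelve times, the remaining entries being zero. Then $K\in\mathcal K$.

For $t\in[0,1)$, let $l(t)$ be the index with $t\in I_{l(t)}$, and put

$$w_l(t):=(1+|l-l(t)|)^{-3/2},\qquad\text{so that}\qquad\sum_lw_l(t)\le5.$$

Let $D(x)$ be obtained from $K(x)$ by replacing each $\phi_l(x_i)$ with $w_l(x_i)$. Choose $x$ uniformly in $[0,1)^d$ and, independently, a standard Gaussian vector $g\in\mathbb R^n$. Set $\xi:=D(x)^{1/2}g$ and $v:=\xi/|\xi|$. Since $\mathbb E|\xi|^2\le60d$, the event

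$$\mathcal G:=\{\|x\|_\infty\ge1/2,\ |\xi|^2\le240d\}$$

has probability at least $1/4$.

Fix a test $a$, and put $\Delta(x):=\det(I+\delta^{-1}D(x)P(x))\ge1$. If $\mathcal G$ occurs and $a$ $4\delta$-serves $(x,v)$, then $\xi^TP(x)\xi\le960d\delta$. By Markov's inequality, this has probability at most

$$e^{480d}\,\mathbb E\exp\Big(-\frac{\xi^TP(x)\xi}{2\delta}\Big)=e^{480d}\int_{[0,1)^d}\Delta(x)^{-1/2}dx.\tag{4}$$

We show that $\Delta$ cannot be small at two distant points $x,x'$. Let $D_0$ be the entrywise minimum of $D(x)$ and $D(x')$. Lemma 2 and (3) give

$$\Delta(x)\Delta(x')\ge\det\big(I+\delta^{-1}D_0J(x,x')\big),\tag{5}$$

and the matrix on the right is diagonal.

Put $r_i:=|x_i-x_i'|\sqrt{m/\delta}$. For fixed $i$, the numbers

$$J_{il}:=\phi_l(x_i)+\phi_l(x_i')-2\phi_l\big((x_i+x_i')/2\big)\ge0$$

have sum $\delta r_i^2/4$. They vanish unless $l$ lies between $l(x_i)$ and $l(x_i')$, endpoints included. Since $m\delta\le1$,

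$$|l(x_i)-l(x_i')|\le1+m|x_i-x_i'|\le1+r_i.$$

Thus both $w_l(x_i)$ and $w_l(x'_i)$ are at least $(2+r_i)^{-3/2}$ whenever $J_{il}\ne0$. Using $\prod_l(1+t_l)\ge1+\sum_lt_l$ for $t_l\ge0$, we obtain from (5)

$$\Delta(x)\Delta(x')\ge\prod_{i=1}^d\psi(r_i)^{12},\qquad \psi(r):=1+\frac{r^2}{4(2+r)^{3/2}}.$$

Fix $x'$ with $\Delta(x')\le2\inf\Delta$. Then $\Delta(x)^{-1/2}\le2^{1/4}\prod_i\psi(r_i)^{-3}$ for every $x$. The function $\psi^{-3}$ is integrable on $[0,\infty)$, so (4) is at most $(C\delta/m)^{d/2}$.

For a small enough $c$, fewer than $(cm/\delta)^{d/2}$ tests therefore cannot serve all the outcomes in $\mathcal G$. This proves the first assertion, and Lemma 1 gives the second. $\square$

## 4. Upper Bound on the Number of Strong Subgradients

Until Theorem 3, the mapping $K\in\mathcal K$ is assumed smooth. We write

$$a_y(x):=K(y)+K'(y)(x-y),\qquad P_y(x):=K(x)-a_y(x)\succeq0.$$

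We first construct one probability measure on the tangent points $y$ that works for every direction $v$. We then extract a finite family from it without any further loss depending on $n$ or $\delta$.

Put $\kappa:=\lambda/d$ and $\rho:=\sqrt{\kappa\delta}$. For $w\in\mathbb R^n$, define

$$f_w:=\tfrac1d\operatorname{tr}K+w^TKw,\qquad\Phi_w(y):=\kappa y+\nabla f_w(y).$$

The function $f_w$ is convex, and $\|\nabla f_w\|_1\le n/d+|w|^2$. The map $\Phi_w$ is Minty's parametrization [11], used here in the manner of [7,8]. As the gradient of a smooth strongly convex function, it is a diffeomorphism of $\mathbb R^d$. Let

$$B_w(x,y):=f_w(x)-f_w(y)-\langle\nabla f_w(y),x-y\rangle=\tfrac1d\operatorname{tr}P_y(x)+w^TP_y(x)w.$$

By convexity, $0\le B_w(x,y)\le\langle\nabla f_w(x)-\nabla f_w(y),x-y\rangle$. Hence $|\Phi_w(x)-\Phi_w(y)|\le s$ implies

$$|x-y|\le s/\kappa,\qquad|\nabla f_w(x)-\nabla f_w(y)|\le s,\qquad B_w(x,y)\le s^2/\kappa.\tag{6}$$

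We use two volume estimates in $\mathbb R^d$. An $\ell_1$-ball of radius $t$ has volume at most $(2et/d)^d$, and a Euclidean ball of radius $t$ has volume at least $(2t/\sqrt d)^d$.

A *request* is a pair $(z,w)$ with $z\in Q$ and $|w|\le1$. A point $y$ *answers* it if $|\Phi_w(y)-\Phi_w(z)|\le\rho$. Set

$$p:=40^{-d}(\delta/\lambda)^{d/2}.$$

**Lemma 3.** *There is a probability measure on $\mathbb R^d$ under which each request is answered with probability at least $p$. Consequently, for $L\ge0$, any set of at most $e^L/p$ requests can be answered by at most $(L+2)/p$ points.*

**Proof.** We begin with a Gaussian form of the comparison between the maximum and the mean of a nonnegative form (cf. [12]). If $q\ge0$ is a form of degree $2j$ on $\mathbb R^n$ and $g$ is standard Gaussian, then

$$\mathbb E\,q(g)\ge j!\,q(w)\qquad(|w|\le1).\tag{7}$$

It suffices to treat $|w|=1$. Write $g=\gamma w+u$ with $u\perp w$, and condition on $u$. The polynomial $\gamma\mapsto q(\gamma w+u)$ is nonnegative, and its coefficient of $\gamma^{2j}$ is $q(w)$. It is therefore a sum of squares of polynomials $\pi_k$ of degree at most $j$, whose coefficients $b_k$ of $\gamma^j$ satisfy $\sum b_k^2=q(w)$. Expansion in Hermite polynomials gives $\mathbb E\,\pi_k(\gamma)^2\ge j!\,b_k^2$, which proves (7).

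Now fix $y$. We have $\Phi_w'(y)=X+Y(w)$, where $X=\Phi_0'(y)$ is positive definite and $Y(w)\succeq0$ is quadratic in $w$. Thus $\det\Phi'_w(y)=\sum_{j=0}^dq_j(w)$, where $q_j(w)$ is $\det X$ times the $j$-th elementary symmetric function of the eigenvalues of $X^{-1/2}Y(w)X^{-1/2}$. Each $q_j$ is a nonnegative form of degree $2j$. Put $\xi:=g/\sqrt d$. Since $d^j/j!\le e^d$, (7) gives

$$h(y):=\max_{|w|\le1}\det\Phi_w'(y)\le e^d\,\mathbb E\det\Phi_\xi'(y).$$

Let $\Omega:=\{y:\|y\|_1\le2d\}$. The set $\Phi_\xi(\Omega)$ lies in the $\ell_1$-ball of radius $3\lambda+|\xi|^2$. Also,

$$\mathbb E|\xi|^{2d}=d^{-d}\,n(n+2)\cdots(n+2d-2)\le(2\lambda)^d.$$

A change of variables and Minkowski's inequality yield

$$\int_\Omega h\le e^d\,\mathbb E\operatorname{vol}\Phi_\xi(\Omega)\le e^d\Big(\frac{10e\lambda}d\Big)^d\le\Big(\frac{80\lambda}d\Big)^d.$$

Let $U$ be the set of points answering $(z,w)$. By (6), its points lie within distance $\rho/\kappa\le\sqrt d$ of $z$, so $U\subset\Omega$. Since $\Phi_w(U)$ is a Euclidean ball of radius $\rho$,

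$$\int_Uh\ge\operatorname{vol}\Phi_w(U)\ge\big(2\sqrt{\lambda\delta}/d\big)^d.$$

The probability measure on $\Omega$ with density proportional to $h$ thus has the required property.

The consequence follows by the usual random covering argument with alterations [13]. Sample $\lceil L/p\rceil$ independent points. The expected number of unanswered requests is at most $1/p$, and each remaining request $(z,w)$ is answered by $z$ itself. $\square$

**Lemma 4.** *There is a set $Z\subset Q$ with $|Z|\le d^{d/2}/p$ and a cover $(Q_z)_{z\in Z}$ of $Q$ with the following properties. For $x\in Q_z$, we have $0\preceq P_z(x)\preceq\delta I$. If, in addition, $y$ answers $(z,w)$, then*

$$\operatorname{tr}P_y(x)\le4d\delta,\qquad w^TP_y(x)w\le4\delta.\tag{8}$$

**Proof.** Choose $Z\subset Q$ maximal such that the points $\Phi_0(z)$ have mutual distances greater than $\rho/\sqrt d$. The sets

$$Q_z:=\{x\in Q:|\Phi_0(x)-\Phi_0(z)|\le\rho/\sqrt d\}$$

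cover $Q$. The Euclidean balls of radius $\rho/(2\sqrt d)$ about the points $\Phi_0(z)$ are disjoint and lie in the $\ell_1$-ball of radius $3\lambda$. Hence $|Z|\le(6e\lambda/\rho)^d\le d^{d/2}/p$.

For $x\in Q_z$, (6) gives $|x-z|\le\rho/\kappa$ and $\operatorname{tr}P_z(x)=dB_0(x,z)\le\delta$. In particular, $P_z(x)\preceq\delta I$ and $B_w(x,z)\le2\delta$. If $y$ answers $(z,w)$, another application of (6) gives

$$B_w(x,y)=B_w(x,z)+B_w(z,y)+\langle\nabla f_w(z)-\nabla f_w(y),x-z\rangle\le2\delta+\delta+\delta.$$

This implies (8). $\square$

A net of all directions $v$ would be too large for Lemma 3. Instead, we generate directions adaptively, by an update modelled on the perceptron argument [14].

**Lemma 5.** *Let $z\in Z$, and let $y$ answer $(z,w)$. There is a set $\mathcal W(z,w,y)$ of at most $(9d)^{d+2}$ vectors in the unit ball of $\mathbb R^n$ with the following property. If $x\in Q_z$, $|v|=1$, $|v-w|\le1$ and $v^TP_y(x)v>16\delta$, then some $w'\in\mathcal W(z,w,y)$ satisfies*

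$$|v-w'|^2\le|v-w|^2-\frac1{4d}.$$

**Proof.** The matrices $P_y(x)-P_z(x)=a_z(x)-a_y(x)$, for $x\in Q_z$, lie in a linear space of dimension at most $d+1$. By Lemma 4, their norms are at most $4d\delta$. A volume comparison gives a $\delta$-net of this set consisting of at most $(8d+1)^{d+1}$ of its elements. Since $0\preceq P_z\preceq\delta I$ on $Q_z$, we obtain $Q'\subset Q_z$ of at most this cardinality such that each $x\in Q_z$ has an $x'\in Q'$ with

$$\|P_y(x)-P_y(x')\|\le2\delta.$$

For each $x'\in Q'$, fix an orthonormal eigenbasis of $P_y(x')$. By (8), at most $4d$ of its vectors $u$ have eigenvalue greater than $\delta$. Put $\theta:=1/(2\sqrt d)$. Let $\mathcal W(z,w,y)$ consist of the projections onto the unit ball of the vectors $w\pm\theta u$, for all these $x'$ and $u$. Its cardinality is at most $8d(8d+1)^{d+1}\le(9d)^{d+2}$.

Let $x,v$ be as in the statement, and put $b:=v-w$. By (8), $|P_y(x)^{1/2}b|>4\sqrt\delta-2\sqrt\delta$. As $|b|\le1$, it follows that $b^TP_y(x')b>2\delta$. The eigenvalues not exceeding $\delta$ contribute at most $\delta$ to this quantity, and the other eigenvalues have sum at most $4d\delta$. Thus one of the selected vectors satisfies $|\langle u,b\rangle|>\theta$. With the appropriate sign, $|b\mp\theta u|^2\le|b|^2-\theta^2$. Finally, projection onto the unit ball does not increase the distance to $v$. $\square$

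**Theorem 3.** *Every $K\in\mathcal K$ has a family of at most $(C\Lambda/\delta)^{d/2}$ tests that $\delta$-serves every pair $(x,v)$. Hence, for all $d,n\ge1$ and $0<\delta\le1$,*

$$(c\Lambda/\delta)^{d/2}\le N(d,n,\delta)\le(C\Lambda/\delta)^{d/2}.$$

**Proof.** By Remark 1, it suffices to $16\delta$-serve every pair for smooth $K$, and then to replace $\delta$ with $\delta/18$. Since $\|P_y(x)\|\le2\|x-y\|_\infty$, the tangents on a uniform grid do this with $(C/\delta)^d$ tests. It remains to do it with $(C\lambda/\delta)^{d/2}$ tests.

Start with the set of requests $\mathcal R_0:=Z\times\{0\}$. For $k=0,\dots,4d$, use Lemma 3 to choose a set $Y_k$ answering all the requests in $\mathcal R_k$. Assign one answer $y\in Y_k$ to each $(z,w)\in\mathcal R_k$. Let $\mathcal R_{k+1}$ consist of all the resulting pairs $(z,w')$ with $w'\in\mathcal W(z,w,y)$.

For $k\le4d$, Lemmas 4 and 5 give

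$$|\mathcal R_k|\le(9d)^{4d(d+2)}d^{d/2}/p\le e^{Cd^3}/p.$$

We may therefore take $|Y_k|\le Cd^3/p$. The union $Y$ of these sets satisfies

$$|Y|\le Cd^4/p\le(C\lambda/\delta)^{d/2}.$$

Suppose that no tangent $a_y$ with $y\in Y$ $16\delta$-serves $(x,v)$. Choose $z$ with $x\in Q_z$, and put $w_0=0$. Repeated application of Lemma 5 gives requests $(z,w_k)\in\mathcal R_k$ with

$$|v-w_k|^2\le1-\frac k{4d}\qquad(0\le k\le4d+1).$$

This is impossible for $k=4d+1$. The bounds on $N$ now follow from Lemma 1 and Theorem 2. $\square$

## 5. The Number of Tolerances

We now count each star difference as a single term, however many subgradients it involves. The cone of tolerances has dimension $n(n+1)/2$, but the exponent that matters is $(n+1)/2$.

**Theorem 4.** *For all $d,n\ge1$ and $0<\delta\le1$,*

$$M(d,n,\delta)\le(C/\delta)^{(n+1)/2},$$

*with a set of tolerances independent of $K$ and $d$. If $d\ge n\lceil8\ln(2/\delta)\rceil$, then*

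$$M(d,n,\delta)\ge(c/\delta)^{(n+1)/2},$$

*and a diagonal $K$ requires this many tolerances.*

**Proof.** *Upper bound.* Let $\Gamma$ consist of the matrices $5I-s\,uu^T$, where $s\in\delta\mathbb Z\cap[0,5]$ and $u$ runs through a minimal $\sqrt\delta$-net of the unit sphere. Then $|\Gamma|\le(C/\delta)^{(n+1)/2}$.

Fix $(x,v)$. Remark 1 gives a minorant $a$ with $K(x)-a(x)\preceq2\delta I$. By (2), its tolerance satisfies $\eta\preceq4I$. Put $S:=5I-\eta$, so that $I\preceq S\preceq5I$. Choose $u$ in the net within $\sqrt\delta$ of $Sv/|Sv|$, and let $s_0:=1/(u^TS^{-1}u)\in[1,5]$. Then $s_0uu^T\preceq S$, and

$$v^TSv-s_0\langle u,v\rangle^2=\min_{t\in\mathbb R}|S^{-1/2}(Sv-tu)|^2\le25\delta.$$

Round $s_0$ down to $s\in\delta\mathbb Z$. The matrix $\eta':=5I-s\,uu^T\in\Gamma$ satisfies $\eta'\succeq\eta$ and $v^T(\eta'-\eta)v\le26\delta$. Thus $a-(\eta'-\eta)$ is a test with tolerance $\eta'$ that $28\delta$-serves $(x,v)$. Rescale $\delta$ and apply Lemma 1.

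*Lower bound.* Put $m:=\lceil1/\delta\rceil$ and $q:=\lceil8\ln(2/\delta)\rceil$. By Hoeffding's inequality, a fixed sign vector in $\mathbb R^q$ has inner product greater than $q/2$ with at most a fraction $e^{-q/8}\le1/m$ of all sign vectors. Greedy selection therefore gives $\sigma_0,\dots,\sigma_{m-1}\in\{\pm1\}^q$ with pairwise inner products at most $q/2$. The function

$$k(y):=\max_j\Big(\frac{\langle\sigma_j,y\rangle}q-\frac j{4m}\Big)_+$$

satisfies $k(0)=0$ and $k(t\sigma_j)=t-j/(4m)$ for $t\ge1/2$. Let $K\in\mathcal K$ be diagonal, with entries obtained by applying $k$ to $n$ disjoint blocks of variables.

Choose $s$ uniformly in $[0,1/4)^n$ and, independently, $\xi$ uniformly in $[1/(2\sqrt n),1/\sqrt n]^n$. Put $j_i:=\lfloor4ms_i\rfloor$ and $\bar s_i:=j_i/(4m)$. Let $x\in Q$ have blocks $\sigma_{j_1},\dots,\sigma_{j_n}$ and zeros elsewhere, and put $v:=\xi/|\xi|$.

Fix $\eta\succeq0$, and suppose that some test $(\eta,A)$ $4\delta$-serves $(x,v)$. With $X:=\eta-\operatorname{diag}\bar s$ and $Y:=I-Ax$, we have

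$$K(tx)-a(tx)=X+tY\succeq0\quad(t\ge1/2),\qquad0\preceq Y\preceq2I.$$

Consequently, $P:=X+Y$ satisfies

$$-P\preceq X\preceq P\preceq S:=\eta+2I,\qquad \xi^TP\xi\le4\delta.$$

By polarization, $|z^TX\xi|\le(z^TPz)^{1/2}(\xi^TP\xi)^{1/2}$ for all $z$. Hence

$$|S^{-1/2}X\xi|\le2\sqrt\delta,\qquad|\xi^TX\xi|\le4\delta,\qquad\xi^TS\xi\le4\delta+\tfrac14+2\le9.$$

The vector $b:=(\eta-\operatorname{diag}s)\xi$ is within $\delta$ of $X\xi$. Therefore $\xi':=S^{1/2}\xi$ and $b':=S^{-1/2}b$ satisfy

$$\tfrac12\le|\xi'|\le3,\qquad|b'|\le3\sqrt\delta,\qquad|\langle\xi',b'\rangle|\le5\delta.\tag{9}$$

These conditions do not involve $A$.

The density of $\xi$ is at most $(2\sqrt n)^n$, and the conditional density of $b$ given $\xi$ is at most $(8\sqrt n)^n$. The map $(\xi,b)\mapsto(\xi',b')$ preserves volume. Writing $\omega_j$ for the volume of the Euclidean unit ball in $\mathbb R^j$, we see that (9) has probability at most

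$$(16n)^n\cdot3^n\omega_n\cdot20\delta\,(3\sqrt\delta)^{n-1}\omega_{n-1}\le(C\delta)^{(n+1)/2}.$$

With fewer than $(c/\delta)^{(n+1)/2}$ tolerances, some pair with $\|x\|_\infty=1$ is therefore not $4\delta$-served. Lemma 1 completes the proof. $\square$

## 6. Application to DC Matrix and Multiobjective Programming

Let $K\in\mathcal K$, let $H$ be finite and convex, and consider

$$(P)\qquad\min\ H(x)-K(x),\qquad x\in Q.$$

As in [6], the origin is an *$\epsilon$-minimizer* if $H(0)-K(0)-\epsilon\preceq H(x)-K(x)$ on $Q$, and a *minimizer* if this holds with $\epsilon=0$. Under the hypotheses of Theorem 1, it is an $\epsilon$-minimizer if and only if $A\in\partial^s_{\eta+\epsilon}H_Q(0)$ for every test ([6], Proposition 1). The next result gives a finite version of this condition and shows that choosing the tests adaptively does not improve the bound.

**Corollary 1.**

1. *For each $K\in\mathcal K$, there are at most $(C\Lambda/\delta)^{d/2}$ tests, independent of $H$ and $\epsilon$, such that the conditions $A\in\partial^s_{\eta+\epsilon}H_Q(0)$ are necessary for the origin to be an $\epsilon$-minimizer of $(P)$, and sufficient for it to be an $(\epsilon+\delta I)$-minimizer.*
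2. *Let $K$ be as in Theorem 2. Consider a deterministic procedure that knows $K$ and accesses $H$ only by asking whether $A\in\partial^s_\eta H_Q(0)$, for tests of its choice. Suppose that it accepts when the origin is a minimizer and rejects when the origin is not a $\delta I$-minimizer. Then it asks at least $(c\Lambda/\delta)^{d/2}$ questions when $H=K$. If it uses only tolerances of norm at most $R$, this holds even when $H$ is known to be $(4R+13)$-Lipschitz.*

**Proof.** The first assertion follows from Theorem 3 and the unconditional inclusion in Theorem 1. For the second, note that when $H=K$ every answer is affirmative and the procedure accepts. If it asks fewer questions than stated, Theorem 2 and Lemma 1 provide a mapping $H$ that gives the same answers, although the origin is not a $\delta I$-minimizer. $\square$

The multiobjective application in [6] uses $\mathbb R^n$ ordered by $\mathbb R^n_+$. For this order, the scalar upper bounds carry over unchanged.

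**Proposition 1.** *Replace $\mathbb S^n$ with $\mathbb R^n$, equipped with the coordinatewise order and the maximum norm, and replace $I$ with $(1,\dots,1)$. Then, for every $n$, we have $N\le(C/\delta)^{d/2}$ and $M\le C/\delta$.*

**Proof.** As in Lemma 1, it suffices to serve each coordinate at each point of $Q$. Apply Theorem 3 with $n=1$ to each component, and repeat entries so that the $n$ lists have equal length. Their $j$-th members form a vector minorant, which proves the first bound.

For the second, fix $x$ and a component. Remark 1 gives a scalar minorant of that component with error at most $2\delta$ at $x$ and tolerance at most $4$. Lower it by less than $\delta$, so that its tolerance becomes some $t\in\delta\mathbb Z\cap[0,5]$. In every other component, take a supporting affine function at $0$, lowered by $t$. The resulting test has tolerance $(t,\dots,t)$. Rescaling $\delta$ finishes the proof. $\square$

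**Remark 2.** The mappings $K$ in Theorems 2 and 4 are diagonal, so they can also be viewed as ordinary multiobjective mappings. By Proposition 1, their additional cost comes entirely from allowing $H$ to have off-diagonal entries.

## 7. Conclusions and Discussion

For 1-Lipschitz convex matrix mappings $K$ and problems on the cube, we have determined the number of strong subgradients needed in the formula of [6], up to a factor $C^d$ and uniformly in the matrix size and the accuracy. Scalarization by the trace overestimates this number by a factor of at least $(c\min\{d,n\})^{d/2}$. On the other hand, no choice of subgradients retains the scalar exponent $d/2$ uniformly in $n$.

The lower bounds concern methods that access $H$ through the tests of Definition 1, and we have not optimized the absolute constants. We have not determined $M(d,n,\delta)$ for $d<n\lceil8\ln(2/\delta)\rceil$. The sharp dependence of $N$ on $d$ also remains open when the cube and the maximum norm are replaced by the Euclidean ball and norm.
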